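# A Short Proof of Faster Rates for Permuted Bivariate Isotonic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for crowd-sourcing and rank aggregation lead to the task of recovering an $n\times n$ bivariate isotonic matrix from noisy observations after its rows, and perhaps its columns, have been shuffled. Liu and Moitra (2020) gave nearly linear time estimators with average squared error $n^{-1+o(1)}$ for one unknown permutation and $n^{-5/6+o(1)}$ for two.

Here we prove both results with one algorithm and a short, elementary analysis. The algorithm recurses only on submatrices whose blocks are in exactly the right order, so there are no sorting mistakes to track. The same argument improves the second rate to $n^{-7/8+o(1)}$.

**Keywords:** shape constraints, permuted isotonic matrices, crowd-sourcing, ranking

## 1. Introduction

### 1.1. Background

Suppose that $n$ workers attempt $n$ tasks, and that worker $x$ succeeds at task $y$ with probability $M_{xy}$. If workers can be ranked by skill and tasks by ease, then listing both in order makes every row and column of $M$ nondecreasing. A matrix with this property is called *bivariate isotonic*. We would like to estimate $M$ from random trials without being told the rankings. The same problem arises for pairwise comparisons under strong stochastic transitivity.

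With unlimited computation, the optimal average squared error is $\widetilde\Theta(n^{-1})$ (Shah et al., 2016; Mao et al., 2020). Mao et al. reached $\widetilde O(n^{-3/4})$ in polynomial time. Liu and Moitra (2020) then obtained $n^{-1+o(1)}$ when the column order is known and $n^{-5/6+o(1)}$ when it is not, both in time $n^{2+o(1)}$. Their analysis takes more than thirty pages. Much of it classifies the mistakes of a sorting procedure and follows them between scales, and between rows and columns.

Pilliat, Carpentier and Verzelen later reduced the $n^{o(1)}$ factors to logarithms, and also treated rectangular matrices and sparse sampling. They use a hierarchical sorting tree, computed in time $\widetilde O(n^3)$, for the first problem (Pilliat et al., 2023). For the second they use a different procedure based on weighted comparison graphs (Pilliat et al., 2024). Graf et al. (2024) found optimal rates for estimating level sets. See Carpentier and Verzelen (2025) for a survey.

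**Question 1.** *Is there one simple argument that gives both rates in nearly linear time?*

### 1.2. Our Results

We give such an argument. In both theorems, $M\in[0,1]^{n\times n}$ and the input consists of $\Theta(n^2)$ Bernoulli observations of random entries.

**Theorem 1.** *Suppose that some permutation of the rows makes $M$ bivariate isotonic. In time $n^{2+o(1)}$ we can compute $\widehat M$ with*
$$\mathbb E\Big[\tfrac1{n^2}\|\widehat M-M\|_F^2\Big]\le n^{-1+o(1)}.$$

**Theorem 2.** *Suppose that some permutations of the rows and of the columns make $M$ bivariate isotonic. In time $n^{2+o(1)}$ we can compute $\widehat M$ with*
$$\mathbb E\Big[\tfrac1{n^2}\|\widehat M-M\|_F^2\Big]\le n^{-7/8+o(1)}.$$

Each $n^{o(1)}$ factor is $2^{O(\sqrt{\log n})}$. These statements imply Theorems 1 and 2 of Liu and Moitra, and to our knowledge the exponent $7/8$ is new. The proofs use only textbook probability and linear algebra.

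Several ingredients come from earlier work. Our pivoting routine is a version of Liu and Moitra's. They introduced testing against a quantile along a principal component of aggregated columns, with variance as the measure of progress. Lemma 6 is a variant of their Lemma 16, and similar inequalities are used by Pilliat et al. Neighboring blocks are used to locate informative columns in all of these papers and by Graf et al. Pilliat et al. (2023) also set undecided rows aside. Our denoising step is the wavelet thresholding of Donoho and Johnstone (1994); see Hütter and Rigollet (2016) for the bivariate Haar case.

What we add is the recursion on exactly ordered submatrices, a single tiling that replaces the search over scales, and the variance bound in Lemma 9.

## 2. Problem Setup

Fix hidden total orders on the rows and on the columns such that $M_{xy}\le M_{x'y'}$ whenever $x\preceq x'$ and $y\preceq y'$. The words "precedes" and "rank" refer to these orders. In Theorem 1 the column order is known.

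We write $M_x$ for row $x$, $M_P$ for the restriction of $M$ to a set $P$ of rows, and $M(P,Q)$ for the sum of the entries in $P\times Q$. The *oscillation* of a set of entries is its maximum minus its minimum.

Assume that $n$ is large, and let
$$l=\lceil\log_2 n\rceil,\qquad B=2^{\lceil\sqrt l\rceil}.$$
We write $f\lesssim g$ if $f\le B^{O(1)}g$. A probability is *negligible* if it is $n^{-\omega(1)}$. Running time counts arithmetic operations.

### 2.1. Sampling Model

We receive $N=\Theta(n^2)$ independent observations. Each is a uniformly random position $(x,y)$ together with a Bernoulli variable of mean $M_{xy}$.

We Poissonize as in Mao et al. (2020). Take $K=B^7$ batches whose sizes are independent Poisson variables of mean $N/(2K)$. The probability that this needs more than $N$ observations is negligible, so we may analyze the batches as if the supply were unlimited. Each position then appears in each batch independently with probability $p=1-e^{-N/(2Kn^2)}$.

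For each batch, let $Y_{xy}$ be $1/p$ times the first value seen at $(x,y)$, or $0$ if there is none. We call $Y$ a *sample*. The $K$ samples are independent. Each has mean $M$ and independent entries in $[0,1/p]$.

Set $\tau=l/p$, so that $1\le\tau\lesssim1$. For a fixed matrix $u$, Hoeffding's inequality says that $|\langle Y-M,u\rangle|>s\tau\|u\|_F$ has probability at most $2e^{-2l^2s^2}$. Thus, outside an event of negligible probability,
$$|\langle Y-M,u\rangle|\le\tau\|u\|_F.\tag{1}$$
Similarly, if $|P|\le k$ and $F$ is a fixed $n\times d$ matrix with orthonormal columns, then
$$\|(Y-M)_PF\|_{\rm op}\le2\tau\sqrt{k+d}.\tag{2}$$
To see this, take $s=\sqrt{k+d}$ and a union bound over $1/4$-nets of the two unit spheres. There are at most $9^{k+d}$ pairs of net points, and the operator norm is at most twice the maximum of the bilinear form over these pairs. For sub-Gaussian noise with constant parameter, (1) and (2) hold after multiplying $\tau$ by a constant, and the rest of the paper is unchanged.

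We also use the power method. Given a matrix $Z$ with at most $n$ columns, multiply a Gaussian vector by $Z^\top Z$ a total of $l^2$ times and normalize. (If $Z=0$, take any unit vector.) Outside an event of negligible probability, the result $v$ satisfies
$$\|Zv\|\ge\tfrac12\|Z\|_{\rm op}.\tag{3}$$
Indeed, the components with singular value below $\|Z\|_{\rm op}/\sqrt2$ shrink by a factor of at least $2^{l^2}$ relative to the top component, and so end with at most half of the squared length.

The algorithm uses (1)–(3) polynomially many times, and always chooses $u,P,F$ before looking at the sample in question. By conditioning and a union bound, all of these uses succeed with all but negligible probability. **All lemmas below are stated on this event.**

## 3. Technical Overview

### 3.1. Keeping the Order Exact

Suppose the rows are divided into correctly ordered blocks of size about $a$. We compare each row with about $B$ evenly spaced quantiles of its block. Rows for which every comparison succeeds fall into correctly ordered groups of size about $a/B$. Small sets of undecided rows can also be collected into such groups, one per block. We recurse on these two submatrices separately, and do likewise for the columns.

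Every subproblem is exactly ordered, so it inherits no error from its parent. The recursion has depth $O(\sqrt l)$, so there are only $n^{o(1)}$ subproblems. What remains are the large sets of undecided rows or columns, which we call *cores*. We show that $M$ is on average nearly constant on products of cores, so there is no need to sort within them.

### 3.2. Our Method for Comparing Rows

Cut the matrix into squares of side about $a$. Their oscillations telescope along each diagonal, and therefore sum to $O(n/a)$. Squares with oscillation below about $1/a$ can be treated as constant.

If the column order is known, cut every other square, say of oscillation $H$, into tiles of width about $1/H$. Averaging a row within each tile costs $O(1)$ squared error for the entire row. There are $O(n)$ tiles, so a typical block is reduced to $a$ vectors in $O(a)$ dimensions. In that regime, principal components reduce the variance of the undecided rows to $n^{o(1)}$ per row. This gives Theorem 1.

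### 3.3. Handling Permuted Columns

When the columns are known only up to blocks, a tile cannot be narrower than one column block. On such a tile we split the variance into a row term, a column term and an interaction. Principal components control the first two. Monotonicity bounds the interaction in terms of row sums and column sums, which we can test directly. This is the only extra step for Theorem 2.

## 4. Basic Definitions

**Definition 3.** *For an integer $1\le a\le n$, an $a$-partition of a set of rows is a list of nonempty blocks partitioning it, such that every row of a block precedes every row of the next. Each block has fewer than $2a$ rows, and each block but the last has at least $a$. The definition for columns is the same.*

*An $(a,b)$-instance is a submatrix of $M$ with a known $a$-partition of its rows and a known $b$-partition of its columns. A cell is the product of a row block and a column block.*

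An $a$-partition has at most $2n/a$ blocks. Any correctly ordered list of groups of size at most $a$ can be *merged* into an $a$-partition: scan the groups, and close the current block once it has at least $a$ rows.

**Definition 4.** *Let $V(P,Q)$ be the sum of the squared deviations of the entries in $P\times Q$ from their mean. The row term is*
$$R(P,Q)=\frac1{|P||Q|}\sum_{\{x,x'\}\subseteq P}\big(M(x,Q)-M(x',Q)\big)^2.$$
*The column term $C(P,Q)$ is defined symmetrically.*

Let $A$ be the submatrix on $P\times Q$. Obtain $A'$ by centering each column of $A$, and $A''$ by centering each row. These operations are commuting orthogonal projections, which gives the usual two-way analysis of variance:
$$V(P,Q)=R(P,Q)+\|A''\|_F^2=R(P,Q)+C(P,Q)+\langle A',A''\rangle.\tag{4}$$
Since the mean minimizes squared deviation, the values of $V$ on disjoint subrectangles of $P\times Q$ sum to at most $V(P,Q)$.

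Any two rows are comparable entrywise. Hence $|M(x,Q)-M(x',Q)|$ is their $\ell_1$ distance on $Q$, and can only increase when $Q$ grows. The same holds for columns. In particular, for $P\subseteq S$ and $Q\subseteq T$,
$$R(P,Q)\le\frac{|T|}{|Q|}R(P,T),\qquad C(P,Q)\le\frac{|S|}{|P|}C(S,Q).\tag{5}$$

## 5. Algorithms

### 5.1. Meta Algorithm

For Theorem 1, start from the $(n,1)$-instance with one row block and singleton column blocks. For Theorem 2, start from the $(n,n)$-instance with one block on each side.

**Algorithm 1** ESTIMATE, on an $(a,b)$-instance

1. Transpose if necessary so that $a\ge b$. Set $a'=\lceil a/B\rceil$ and $b'=\lceil b/B\rceil$. Run TILING.

2. In each row block $S$, run PIVOTING for each rank $q=1,\,1+a',\,1+2a',\dots$ up to $|S|$. These are at most $2B$ runs. Each marks some rows as low or high. Its set of unmarked rows is a *core* if it has size at least $a'/(2B)$. A row in no core is *placed* if every run marks it, and *stray* otherwise. Do the same for the columns, using $b'$.

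3. Number the cores within each block. For each $(i,j)\in[2B]^2$, take the $i$th core of every row block and the $j$th core of every column block, where these exist. Run DENOISING on the resulting submatrix. List the blocks in order, and order each core arbitrarily.

4. Group the placed rows of each block by how many runs marked them high. Order these groups by block and then by this count. Separately, group the stray rows by block. Merge each of the two lists into an $a'$-partition and, if it is nonempty, recurse on it with the column blocks unchanged. Make the two corresponding calls for the placed and stray columns, with the row blocks unchanged.

If an entry is estimated several times, keep any one estimate. Clip the final output to $[0,1]$.

### 5.2. Tiling

**Goal:** Cover the part of the instance where $M$ varies appreciably by $O(n)$ tiles.

**Description:** Group the column blocks into consecutive runs of $\lceil a/b\rceil$ blocks, the last run possibly shorter. If $U$ is the union of a run and $S$ is a row block, call $S\times U$ a *square*.

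The squares form a grid. A *diagonal* is a maximal sequence of grid positions $(i,j),(i+1,j+1),\dots$. Every square has $|S|<2a$ and $|U|<4a$, and both sides are at least $a$ unless the square is last on its diagonal. There are at most $4n/a$ diagonals.

Give the first square and the last two squares of each diagonal the *height* $H=1$. Give every other square the height
$$H=\widehat\mu^+-\widehat\mu^-+2\tau/a,$$
where $\widehat\mu^+$ and $\widehat\mu^-$ are the means of one fresh sample on the next and previous squares of its diagonal.

A square is *flat* if $H\le8\tau/a$, and *steep* otherwise. Cut each steep square $S\times U$ into *tiles* $S\times J$ by grouping its column blocks into consecutive runs of $\lceil1/(bH)\rceil$ blocks, the last run possibly shorter.

### 5.3. Pivoting

**Goal:** Compare the rows of a block $S$ with its row of rank $q$, until the undecided rows are close together.

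**Description:** To *test* a nonnegative unit vector $w$ on a sample $Y$, compute $s_x=\langle Y_x,w\rangle$ for all $x\in S$, including rows already marked. Let $s^*$ be the $q$th smallest score. Mark $x$ low if $s_x<s^*-2\tau$, and high if $s_x>s^*+2\tau$.

The routine uses a family $\mathcal J$ of disjoint sets and a family $\mathcal W$ of test sets.

- For a row block $S$, let $\mathcal J=\{J:S\times J\text{ is a tile}\}$ and $\mathcal W=\{W_S\}$. Here $W_S$ is the union of those $U$ for which $S\times U$ is steep and has height greater than $n^{-1/4}$.
- For a column block $T$, exchange the roles of rows and columns. Let $\mathcal J=\{S:S\times T\text{ is a tile}\}$, and let $\mathcal W$ consist of $[n]$ and all the row blocks.

Let $F$ be the matrix with columns $\mathbf 1_J/\sqrt{|J|}$ for $J\in\mathcal J$. Each run starts with no marks.

**Step 1.** On a fresh sample, test $\mathbf 1_W/\sqrt{|W|}$ for every nonempty $W\in\mathcal W$. This step is needed only for Theorem 2.

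**Step 2.** If $\mathcal J$ is nonempty, repeat the following for $64l^2$ rounds. Let $P$ be the set of unmarked rows and $Y$ a fresh sample. Center each column of $Y_PF$, and apply the power method to obtain $v$. On another fresh sample, test $F|v|$, where the absolute value is entrywise.

All row blocks perform their $i$th runs in parallel on shared samples, and so do all column blocks.

### 5.4. Denoising

**Goal:** Estimate a submatrix that is close to bivariate isotonic in a given order.

**Description:** Restrict a fresh sample to the submatrix. Append rows and columns of ones to reach size $2^l\times2^l$. Expand in the orthonormal Haar basis, delete all coefficients of absolute value at most $2\tau$, transform back and remove the padding.

This basis consists of a constant matrix and three matrices for each dyadic square of side $s\ge2$. These three are supported on the square, equal $\pm1/s$ on each of its quadrants, and have entries summing to zero. Both transforms take $O(n^2)$ time.

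## Appendix A. Analysis of the Subroutines

### A.1. Tiling Analysis

**Lemma 5.** *The tiling has the following properties.*

1. *The oscillation of each square is at most its height.*
2. *The values $V(S,U)$ of the flat squares sum to $O(\tau n)$.*
3. *The heights of the steep squares sum to at most $40n/a$.*
4. *There are at most $120n$ tiles. Each tile $S\times J$ is a single cell or has $|J|\le4/H$, where $H$ is the height of its square.*

**Proof.** Set $G=1$ for the first square and the last two squares of each diagonal. For the others, set $G=\mu^+-\mu^-$, using the true means of the next and previous squares. Every entry of such a square lies between $\mu^-$ and $\mu^+$. By (1), each of these means is estimated to within $\tau/a$. So for every square,
$$\text{oscillation}\le G\le H\le G+4\tau/a.$$
This proves the first claim. Along a diagonal, the differences $\mu^+-\mu^-$ telescope to at most $2$. Including the three exceptional squares, each diagonal contributes at most $5$, so $\sum G\le20n/a$.

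A flat square has $V(S,U)\le8a^2G^2\le64\tau aG$, and a steep square has $H\le2G$. Summing gives the second and third claims.

A steep square has $aH\ge1$, so it contains at most $\lceil a/b\rceil bH+1\le3aH$ tiles. This gives at most $120n$ tiles in all. If a tile contains more than one cell, then $bH<1$, and hence $|J|\le2b\lceil1/(bH)\rceil\le4/H$. ∎

### A.2. Pivoting Analysis

We first show that one direction carries much of the variance of an increasing sequence of vectors.

**Lemma 6.** *Let $X_1\le\dots\le X_m$ entrywise, with $m\le n$. Let $Z$ be the matrix whose rows are these vectors minus their mean. Then $\|Z\|_F^2\le2l\|Z\|_{\rm op}^2$.*

**Proof.** For $t\le m/2$, let $\Delta_t=X_{m+1-t}-X_t$. The middle vector $X_{\lceil m/2\rceil}$ lies between $X_t$ and $X_{m+1-t}$, so
$$\|Z\|_F^2\le\sum_{i=1}^m\|X_i-X_{\lceil m/2\rceil}\|^2\le\sum_{t\le m/2}\|\Delta_t\|^2.$$
For $s\le t$ we have $\Delta_s\ge\Delta_t\ge0$. Pairing rows $s$ and $m+1-s$ of $Z$ gives
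$$\|Z\Delta_t\|^2\ge\frac12\sum_{s\le t}\langle\Delta_s,\Delta_t\rangle^2\ge\frac t2\|\Delta_t\|^4.$$
Thus $\|\Delta_t\|^2\le2\|Z\|_{\rm op}^2/t$. Now use $\sum_{t\le m/2}1/t\le l$. ∎

**Lemma 7.** *Run PIVOTING on a row block $S$, and let $z$ be its row of rank $q$. Rows marked low strictly precede $z$, and rows marked high strictly follow it. The final set $P$ of unmarked rows satisfies*
$$|M(x,W)-M(x',W)|\le8\tau\sqrt{|W|}\qquad(x,x'\in P,\ W\in\mathcal W),\tag{6}$$
$$\sum_{J\in\mathcal J}R(P,J)\lesssim|S|+|\mathcal J|.\tag{7}$$
*The symmetric statements hold for column blocks.*

**Proof.** Consider a test of $w\ge0$. The true scores $\langle M_x,w\rangle$ are nondecreasing in the hidden order. By (1), each observed score is within $\tau$ of its true value, so $s^*$ is within $\tau$ of $\langle M_z,w\rangle$. It follows that all marks are correct, that $z$ is never marked, and that every unmarked row satisfies
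$$|\langle M_x-M_z,w\rangle|\le4\tau.\tag{8}$$
Applying this to Step 1 gives (6).

For (7), assume that $\mathcal J$ is nonempty. The vectors $X_x=F^\top M_x$ are entrywise nondecreasing in the hidden order. For nonempty $P\subseteq S$, let $Z_P$ have as rows the vectors $X_x$, $x\in P$, minus their mean. Put
$$\Phi(P)=\|Z_P\|_F^2=\sum_{J\in\mathcal J}R(P,J).$$
For every vector $v$,
$$\|Z_Pv\|^2=\frac1{|P|}\sum_{\{x,x'\}\subseteq P}\langle X_x-X_{x'},v\rangle^2=\min_t\sum_{x\in P}\big(\langle X_x,v\rangle-t\big)^2.$$
The entries of $X_x-X_{x'}$ have a common sign, so the first expression shows that $\|Z_P|v|\|\ge\|Z_Pv\|$. The second shows that removing rows cannot increase $\|Z_Pv\|$, and hence cannot increase $\Phi$.

Let $\nu=2\tau\sqrt{|S|+|\mathcal J|}$, and consider a round of Step 2 that changes the unmarked set from $P$ to $P'$. If $\|Z_P\|_{\rm op}\le6\nu$, then Lemma 6 gives $\Phi(P)\le72l\nu^2$, and (7) follows.

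Otherwise, by (2), the matrix given to the power method is within $\nu$ of $Z_P$ in operator norm. By (3),
$$\|Z_P|v|\|\ge\|Z_Pv\|\ge\tfrac12(\|Z_P\|_{\rm op}-\nu)-\nu\ge\tfrac14\|Z_P\|_{\rm op}.$$
Lemma 6 now gives $\|Z_P|v|\|^2\ge\Phi(P)/(32l)$. After the test, (8) gives $\|Z_{P'}|v|\|^2\le16\tau^2|S|$. Extend $|v|$ to an orthonormal basis. The contribution of each other basis vector to $\Phi$ does not increase, so
$$\Phi(P')\le\Big(1-\frac1{32l}\Big)\Phi(P)+16\tau^2|S|.$$
Initially $\Phi\le n^2$. If this second case occurs in all $64l^2$ rounds, then at the end $\Phi\le1+512l\tau^2|S|$, which again gives (7). ∎

### A.3. Denoising Analysis

**Lemma 8.** *Let $\widehat A$ be the output of DENOISING on a submatrix $A$. If $\bar A$ has entries in $[0,1]$ and is bivariate isotonic in the given order, then*
$$\|\widehat A-A\|_F^2\le18\|A-\bar A\|_F^2+O(\tau nl).$$

**Proof.** Pad $A$ and $\bar A$ with ones, which keeps $\bar A$ bivariate isotonic. Let $\theta$ and $\bar\theta$ be corresponding Haar coefficients of the two matrices. By (1), we observe $\theta$ to within $\tau$. If the coefficient is kept then $|\theta|>\tau$, and if it is deleted then $|\theta|\le3\tau$. Either way, its squared error is at most
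$$9\min(|\theta|,\tau)^2\le18(\theta-\bar\theta)^2+18\tau|\bar\theta|.$$

It remains to show that $\sum|\bar\theta|=O(nl)$. A coefficient on a dyadic square of side $s$ has absolute value at most $s$ times the oscillation of $\bar A$ there. These oscillations sum to at most $1$ along each of the at most $4n/s$ diagonals. Each of the $l$ scales therefore contributes at most $12n$, and the constant coefficient is at most $2n$. ∎

## Appendix B. Analysis of the Meta Algorithm

### B.1. Products of Cores Are Nearly Constant

The next lemma is the main step of the proof.

**Lemma 9.** *In a call with $a\ge b$, choose at most one core $P_S$ in each row block $S$ and at most one core $Q_T$ in each column block $T$. Then*
$$\sum_{S,T}V(P_S,Q_T)\lesssim\begin{cases}n&\text{if }b=1,\\ n^{9/8}&\text{in general.}\end{cases}$$
*Blocks without a chosen core are omitted from all sums.*

**Proof.** There are $O(n)$ tiles, so summing (7) over the blocks gives
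$$\sum_{\text{tiles }S\times J}R(P_S,J)\lesssim n,\qquad\sum_{\text{single-cell tiles }S\times T}C(S,Q_T)\lesssim n.\tag{9}$$
Every cell falls into one of three cases.

**Case 1: The cell lies in a flat square.** These cells contribute $O(\tau n)$ in total, by Lemma 5.

**Case 2: The cell lies in a tile $S\times J$ with more than one cell.** Let $\delta_{x,J}$ be the oscillation of row $x$ on $J$. Lemma 5 gives $\delta_{x,J}\le H$ and $|J|\le4/H$. By (4), the cells of this tile contribute at most
$$V(P_S,J)\le R(P_S,J)+\sum_{x\in P_S}|J|\delta_{x,J}^2\le R(P_S,J)+4\sum_{x\in P_S}\delta_{x,J}.$$
The tiles meeting a given row $x$ are disjoint and correctly ordered, so $\sum_J\delta_{x,J}\le1$. By (9), the total for this case is $\lesssim n$.

**Case 3: The cell $S\times T$ is itself a tile.** From now on, sums run over these cells only. A core contains at least a $1/(4B^2)$ fraction of its block, so (5) and (9) give
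$$\sum\big(R(P_S,Q_T)+C(P_S,Q_T)\big)\lesssim n.\tag{10}$$
By (4), it remains to bound the sum of the interactions $I_{ST}=\langle A',A''\rangle$, where $A$ is the submatrix on $P_S\times Q_T$. If $b=1$, then $A$ has one column and $A''=0$. This proves the first bound.

In general, let $r_{ST}$ be the oscillation of the row sums of $A$, and $c_{ST}$ the oscillation of its column sums. Let $e_x$ be the $\ell_1$ norm of row $x$ of $A'$, and $\delta_x$ the oscillation of row $x$ of $A$. Since $|A''_{xy}|\le\delta_x$, we have $I_{ST}\le\sum_xe_x\delta_x$. Monotonicity gives
$$\sum_x\delta_x=c_{ST},\qquad e_x\le\frac1{|P_S|}\sum_{x'\in P_S}|M(x,Q_T)-M(x',Q_T)|.$$
The second relation implies $e_x\le r_{ST}$ and, by Jensen's inequality, $\sum_xe_x^2\le2|Q_T|R(P_S,Q_T)$. Also $\delta_x\le H$, the height of the surrounding square, so $\sum_x\delta_x^2\le Hc_{ST}$. Using Cauchy–Schwarz for the second bound, we obtain
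$$I_{ST}\le r_{ST}\,c_{ST},\qquad I_{ST}\le\sqrt{4bH\,R(P_S,Q_T)\,c_{ST}}.\tag{11}$$

The first and last rows of $P_S$ attain $r_{ST}$ for every $T$. Likewise, the first and last columns of $Q_T$ attain $c_{ST}$ for every $S$. Applying (6) to these pairs, with the test sets $W_S$, $S$ and $[n]$ respectively, gives
$$\sum_{T\subseteq W_S}r_{ST}\lesssim\sqrt{|W_S|},\qquad c_{ST}\lesssim\sqrt a,\qquad\sum_Sc_{ST}\lesssim\sqrt n.\tag{12}$$

First consider the cells with $H>n^{-1/4}$. They satisfy $T\subseteq W_S$. By Lemma 5, at most $40n^{5/4}/a$ steep squares have such a height, so $\sum_S|W_S|\le160n^{5/4}$. The first bound in (11), followed by (12) and Cauchy–Schwarz, gives
$$\sum_{H>n^{-1/4}}I_{ST}\lesssim\sqrt a\sum_S\sqrt{|W_S|}\lesssim\sqrt{a\cdot\frac na\cdot n^{5/4}}=n^{9/8}.$$

For the remaining cells, use the second bound in (11) and Cauchy–Schwarz. There are at most $2n/b$ column blocks, so (10) and (12) give
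$$\sum_{H\le n^{-1/4}}I_{ST}\le\sqrt{4bn^{-1/4}\Big(\sum R(P_S,Q_T)\Big)\Big(\sum c_{ST}\Big)}\lesssim\sqrt{bn^{-1/4}\cdot n\cdot\frac{n^{3/2}}b}=n^{9/8}.$$
This completes the proof. ∎

### B.2. Completing the Analysis

**Proof of Theorems 1 and 2.** We first check that every recursive call receives a valid instance. By Lemma 7, each group of placed rows lies strictly between two consecutive pivot ranks of its block, or after the last one. These groups are therefore correctly ordered and have size less than $a'$.

The stray rows of a block lie in at most $2B$ unmarked sets, each of size less than $a'/(2B)$. So the stray groups also have size less than $a'$, and they inherit the order of the blocks. Merging gives an $a'$-partition in both cases. The same reasoning applies to columns.

Next we count the calls. If $a=1$, every row is its own pivot and forms a core, so there are no placed or stray rows. The same holds for columns when $b=1$. Each recursive call thus replaces one parameter $t>1$ by $\lceil t/B\rceil$. Since $B^{\lceil\sqrt l\rceil}\ge n$, the depth is at most $2\lceil\sqrt l\rceil$. Each call has at most four children, so there are at most $2B^4$ calls.

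One call uses $O(Bl^2+B^2)=O(B^2)$ samples, so $K=B^7$ samples suffice. A round of pivoting on a block of size $k$ takes $O(knl^2)$ time, because $F$ has at most $n$ nonzero entries. Step 1 of pivoting takes $O(kn)$ time, because the test sets have total size at most $2n$. One call therefore takes $O((Bl^4+B^2)n^2)$ time. Including the construction of the samples, the total is $\lesssim n^2$. We stop and output zero if the observations, the samples or this time budget run out, which has negligible probability.

It remains to bound the error. Consider a submatrix $A$ formed in step 3 of Algorithm 1. Obtain $\bar A$ by replacing the entries of each $P_S\times Q_T$ by their mean. The blocks are correctly ordered, so $\bar A$ is bivariate isotonic however the cores are ordered internally. Moreover,
$$\|A-\bar A\|_F^2=\sum_{S,T}V(P_S,Q_T).$$
By Lemmas 8 and 9, the squared error on $A$ is $\lesssim n^{9/8}$, and is $\lesssim n$ if $b=1$. In the setting of Theorem 1, every call has $b=1$.

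An entry of an instance is estimated in step 3 if its row and its column both lie in cores. Otherwise it is passed to a recursive call. So every entry of $M$ is eventually estimated, and the total squared error is at most the sum of the errors of the $O(B^6)$ runs of DENOISING. This sum is $\lesssim n$ for Theorem 1 and $\lesssim n^{9/8}$ for Theorem 2.

Finally, clipping cannot increase the error, and ensures that it never exceeds $n^2$. The failure events therefore add $o(1)$ to its expectation. Dividing by $n^2$ proves both theorems. ∎

## Appendix C. Recovering the Permutations

This appendix is not needed for Theorems 1 and 2. Liu and Moitra also bound the error of their estimated permutations (their Theorems 24 and 27). We recover such bounds from $\widehat M$ by running quicksort on a tournament, as in Ailon et al. (2008). The statement for columns follows by transposing.

**Proposition 10.** *Given $\widehat M$, we can compute a random ordering of the rows in time $O(n^2l^2)$ with the following property. If $A$ and $A^0$ list the rows of $M$ in this order and in the hidden order, then*
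$$\mathbb E\|A-A^0\|_F^2\le64l^4\|\widehat M-M\|_F^2+o(1).$$

**Proof.** Let $\epsilon_x=\|\widehat M_x-M_x\|$. Put $x$ before $x'$ if
$$\|(\widehat M_x-\widehat M_{x'})_+\|<\|(\widehat M_{x'}-\widehat M_x)_+\|,$$
breaking ties by label. Taking positive parts is 1-Lipschitz, so a wrong comparison implies $\|M_x-M_{x'}\|\le2(\epsilon_x+\epsilon_{x'})$.

Run quicksort with uniformly random pivots for $l^2$ levels. Among any $m$ rows, some row is put after at least $(m-1)/2$ of the others. Hence, in a part of size $k$, at most $k/4$ rows have fewer than $k/8-1$ rows put before them, and symmetrically for rows put after them. With probability at least $1/2$, both sides of the split therefore have size at most $7k/8$. By a Chernoff bound, all final parts are singletons except with negligible probability.

Let $A^t$ list the parts after $t$ levels, using the hidden order inside each part. At level $t+1$, form $M'$ from $M$ by replacing each wrongly compared row with the row of its pivot. The pivots are uniform, so
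$$\mathbb E\|M'-M\|_F^2\le16\sum_x\epsilon_x^2.$$
The splits are correct for $M'$. Sorting its columns within the old parts thus gives the same matrix as sorting them within the new parts. Applied to $M$, these two operations give $A^t$ and $A^{t+1}$. Sorting is 1-Lipschitz in $\ell_2$, so $\|A^{t+1}-A^t\|_F\le2\|M'-M\|_F$. Summing over the $l^2$ levels and applying Cauchy–Schwarz proves the bound. ∎
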